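# Criticality of Neuron Correlators from One Schwinger–Dyson Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the result of Banta, Cai, Craig and Zhang that one susceptibility controls criticality for every connected correlator of a deep neural network at initialization. A single integration by parts yields a closed recursion for the generating function of the correlators. The recursion establishes their orders in the inverse width, and their response to perturbations follows from the chain rule. It also gives explicit power laws in depth for all correlators at coincident inputs.

---

***Introduction*** — Wide neural networks are among the few machine learning systems whose statistics can be calculated. At infinite width, a randomly initialized network is a Gaussian process [1], and its kernel evolves from layer to layer by a deterministic renormalization group (RG) map. This flow is exponential in depth unless the initialization is tuned to criticality [2]. At finite width, infinitely many connected correlators appear [3–5], and each might seem to require its own tuning.

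Banta, Cai, Craig and Zhang [6] found that one tuning suffices. Their result, which holds at leading order (LO) in the inverse width $1/n$, has three parts:

1. The connected $2k$-point correlator is $O(n^{1-k})$, and its response to its own value one layer earlier is the $k$th tensor power of a single susceptibility $\chi$.
2. For critically tuned activations in the scale-invariant and $K^\star=0$ classes, $\chi$ is the identity at the fixed point, for arbitrary inputs.
3. The scaling with depth near the fixed point is therefore power-law rather than exponential.

Their derivation constructs an action with ghosts and a system of Feynman diagrams, and takes the bound $O(n^{1-k})$ from Hanin [5]. Hanin proves this bound and the triangular form of the recursions, for smooth activations or nonsingular kernels, and computes the single-input recursions up to eight points. The diagrams have since been extended to the neural tangent kernel [7]. Nica and Ortmann [8] recently treated the four-point recursion using Hermite polynomials, again with estimates from Ref. [5].

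In this letter we obtain the bound and the recursion together, for all $k$, from one induction. We use no diagrams, no sums over partitions or neuron indices, and no estimate from the works above.

The ingredients have precedents. Our integration by parts is the cumulant expansion formula of Refs. [9, 10], and solving such an identity inductively is familiar from matrix models [11]. That smooth functions preserve the orders of cumulants is classical in statistics [12]. Our recursion is a form of the saddle-point equations for kernels found in Refs. [13, 14]. The contribution here is an elementary proof that it holds coefficient by coefficient, which is all that criticality requires.

***Deep neural networks as Markov chains*** — Consider the multilayer perceptron

$$
\phi_i^{(1)}(\vec x)=\sum_{j=1}^{n_0}W^{(1)}_{ij}x_j+b_i^{(1)},\qquad
\phi_i^{(\ell)}(\vec x)=\sum_{j=1}^{n_{\ell-1}}W^{(\ell)}_{ij}\,\sigma\big(\phi_j^{(\ell-1)}(\vec x)\big)+b_i^{(\ell)} .
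\tag{1}
$$

The weights and biases are independent centered Gaussians with variances $C_W/n_{\ell-1}$ and $C_b$, where $C_W$ and $C_b$ may depend on the layer. The activation $\sigma$ is continuous and polynomially bounded, so all moments exist. For $\ell\ge1$, the ratios $n_\ell/n$ lie in a fixed compact subset of $(0,\infty)$. Estimates in $n$ are taken at fixed depth. Generating functions are formal power series, and estimates on them are meant coefficientwise.

Fix any inputs $\vec x_1,\dots,\vec x_d$, and regard each neuron as a vector in $\mathbb R^d$. We write $\mathbb E$ for the ensemble average, $\langle\cdot\rangle_G$ for the average over $\phi\sim N(0,G)$, and $J\cdot G=\operatorname{tr}JG$ for symmetric matrices. Given the earlier layers, the neurons of layer $\ell$ are independent with law $N(0,G^{(\ell)})$. The matrix $G^{(1)}_{pq}=C_b+C_W\,\vec x_p\cdot\vec x_q/n_0$ is deterministic, and

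$$
G^{(\ell)}=\frac1{n_{\ell-1}}\sum_j g\big(\phi_j^{(\ell-1)}\big),\qquad
g_{pq}(\phi)=C_b+C_W\,\sigma(\phi_p)\sigma(\phi_q).
\tag{2}
$$

Conditional Gaussianity gives $\log\mathbb E\,e^{\sum_i t_i\cdot\phi_i}=\log\mathbb E\,e^{\frac12\sum_i t_i^{T}Gt_i}$ in each layer. Comparing coefficients, odd connected correlators vanish, and the $2k$-point one is a sum over pairings of $\delta_{i_1i_2}\cdots\delta_{i_{2k-1}i_{2k}}$ times the $k$th cumulant tensor $\kappa_k(G)$ (see also Refs. [5, 8]). The vertices $V_{2k}$ of Ref. [6] are thus given by

$$
v_k^{(\ell)}\equiv n^{k-1}\kappa_k\big(G^{(\ell)}\big)=\Big(\frac{n}{n_{\ell-1}}\Big)^{k-1}V_{2k}^{(\ell)},\qquad k\ge2 .
\tag{3}
$$

The summands in Eq. (2) are conditionally independent. With $\nu=n_{\ell-1}/n$, this gives the exact relation

$$
\mathbb E\,e^{nJ\cdot G^{(\ell)}}=\mathbb E\,e^{n\Lambda(J,G^{(\ell-1)})},\qquad
\Lambda(J,G)=\nu\log\big\langle e^{J\cdot g/\nu}\big\rangle_G=J\cdot F(G)+O(J^2),
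\tag{4}
$$

where $F(G)=\langle g\rangle_G$. The infinite-width kernel is defined by $K^{(1)}=G^{(1)}$ and $K^{(\ell)}=F(K^{(\ell-1)})$.

We will expand $\Lambda$ in $G$ around the kernel. Singular kernels cause no difficulty, because *the range of $G^{(\ell)}$ almost surely lies in the range $E_\ell$ of $K^{(\ell)}$.* Indeed, suppose this holds at layer $\ell-1$, so that every $\phi_j^{(\ell-1)}$ lies in $E_{\ell-1}$. If $K^{(\ell)}u=0$, then the continuous function $u^Tg\,u\ge0$ has mean zero under a Gaussian with support $E_{\ell-1}$. It therefore vanishes on $E_{\ell-1}$, and $G^{(\ell)}u=0$.

Accordingly, we take $G$-derivatives, denoted $\nabla$, within the symmetric matrices on $E_{\ell-1}$. There $K=K^{(\ell-1)}$ is invertible, and we can differentiate the Gaussian density. Each $J$-coefficient of $\Lambda$ is a polynomial in Gaussian moments of $g$, so it is smooth near $K$ and polynomially bounded everywhere. It differs from its Taylor polynomial of degree $N-1$ by at most

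$$
C\,|G-K|^{N}\,(1+|G-K|)^{C}.
\tag{5}
$$

The susceptibility $\chi^{(\ell)}$ is the derivative of $F$ at $K^{(\ell-1)}$. Since the Gaussian density solves the heat equation [15], the derivative of $\langle O\rangle_G$ in a direction $H$ is $\frac12\sum_{r,s}H_{rs}\langle\partial_r\partial_sO\rangle_G$, with weak derivatives if necessary. Hence

$$
\big(\chi^{(\ell)}H\big)_{pq}=\frac12\sum_{r,s}\big\langle\partial_r\partial_s\,g_{pq}\big\rangle_{K^{(\ell-1)}}H_{rs},
\tag{6}
$$

which is the definition in Ref. [6]. Call $\sigma$ *smooth* if all its derivatives exist and are polynomially bounded. For smooth $\sigma$, the heat equation and its iterates extend by continuity to all $G\succeq0$, so derivatives may be taken in every direction.

***Neuron statistics from a Schwinger–Dyson equation*** — Collect the correlators of one layer in the matrix-valued series

$$
X^{(\ell)}(J)=K^{(\ell)}+\sum_{k\ge2}\frac{v_k^{(\ell)}[J,\dots,J]}{(k-1)!},
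\tag{7}
$$

where $J$ is contracted into $k-1$ of the $k$ slots. We will prove that, at every layer, $\mathbb E\,G^{(\ell)}=K^{(\ell)}+O(1/n)$ and $v_k^{(\ell)}=O(1)$, and that for $\ell\ge2$

$$
\boxed{\;X^{(\ell)}(J)=(\partial_J\Lambda)(J,Y)+O(1/n),\qquad Y=X^{(\ell-1)}\big(\nabla\Lambda(J,Y)\big).\;}
\tag{8}
$$

Since $\nabla\Lambda=O(J)$, the second equation determines a unique series $Y=K^{(\ell-1)}+O(J)$, order by order.

The two estimates are trivial at the first layer. Assume them at layer $\ell-1$, and drop that superscript. Then $\sqrt n\,(G-K)$ has bounded cumulants, hence bounded moments:

$$
\mathbb E\,|G-K|^{N}=O(n^{-N/2})\quad\text{for all }N.
\tag{9}
$$

By the definition of cumulants,

$$
\mathbb E\big[G\,e^{nP\cdot G}\big]=\big(X(P)+\mu/n\big)\,\mathbb E\,e^{nP\cdot G},
\qquad \mu\equiv n(\mathbb E\,G-K)=O(1).
$$

Multiplying the exponential by $P$ is the same as applying $\nabla/n$ to it. Comparing coefficients of $P$ therefore gives, for every polynomial $h$, the Schwinger–Dyson equation

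$$
\mathbb E\big[G\,h(G)\big]=\mathbb E\big[\big(X(\nabla/n)+\mu/n\big)\,h(G)\big].
\tag{10}
$$

In what follows, polynomials have degrees and coefficients bounded in $n$. Let $f(J,G)$ be a series in $J$ without constant term, whose coefficients are polynomials in $G$, and put $\mathbb E_f\,h=\mathbb E[he^{nf}]/\mathbb E[e^{nf}]$. We claim that this average is evaluation at a single point:

$$
\mathbb E_f\,h=h(Y)+O(1/n),\qquad\text{where } Y=X\big(\nabla f(J,Y)\big).
\tag{11}
$$

To see this, apply Eq. (10) to $he^{nf}$. Moving $e^{nf}$ to the left turns $\nabla/n$ into $\nabla f+\nabla/n$, so

$$
\mathbb E_f\big[(G-K)h\big]=\mathbb E_f\big[\big(X(\nabla f)-K\big)h+\tilde h/n\big].
$$

Here $\tilde h/n$ collects $\mu h/n$ and all terms in which some $\nabla/n$ acts. At a given order in $J$, only boundedly many factors $\nabla f$ occur, while each $\nabla/n$ lowers the degree. Thus every coefficient of $\tilde h$ is a polynomial in the above sense. At order $J^0$, its degree is at most that of $h$.

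Set $D[h]=\mathbb E_f\,h-h(Y)$, and subtract the equation defining $Y$, multiplied by $h(Y)$. We obtain

$$
D\big[(G-K)h\big]=D\big[\big(X(\nabla f)-K\big)h+\tilde h/n\big]+\tilde h(Y)/n .
\tag{12}
$$

The last term is $O(1/n)$, since $Y$ has bounded coefficients. Moreover, $X(\nabla f)-K=O(J)$. So at each order in $J$, the right side involves $D$ only at lower order, or at the same order on polynomials of lower degree than $(G-K)h$. As $D[1]=0$, induction on the order, and within each order on the degree, proves Eq. (11).

Now take the logarithmic derivative of Eq. (4):

$$
X^{(\ell)}(J)+\big(\mathbb E\,G^{(\ell)}-K^{(\ell)}\big)=\mathbb E_\Lambda\big[\partial_J\Lambda\big].
\tag{13}
$$

To evaluate the coefficient of order $J^m$, let $f$ be $\Lambda$ with each $J$-coefficient replaced by its Taylor polynomial of degree $2m+1$ at $K$. At this order, the right side of Eq. (13) is a finite sum of products of bounded expectations, with prefactors $O(n^m)$. By Eqs. (5) and (9), the replacement changes each expectation by $O(n^{-m-1})$, and so changes the sum by $O(1/n)$.

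Eq. (11) then evaluates the sum as the coefficient of $(\partial_Jf)(J,Y)$, up to $O(1/n)$. This coefficient involves at most $m$ derivatives in $G$, so we may restore $\Lambda$ for $f$. At $m=0$ we get $\mathbb E\,G^{(\ell)}=F(K)+O(1/n)$. At $m\ge1$ we get Eq. (8), and in particular $v^{(\ell)}_{m+1}=O(1)$. This completes the induction.

***RG flow and criticality*** — We can now read off how $v_k^{(\ell-1)}$ enters the next layer. Since $\nabla\Lambda(J,Y)=\chi^TJ+O(J^2)$, it first appears in $Y$ at order $J^{k-1}$, through the term $v_k^{(\ell-1)}[\chi^TJ,\dots,\chi^TJ]/(k-1)!$. No higher correlator has appeared by that order. Since $(\partial_J\Lambda)(J,Y)=F(Y)+O(J)$, this term reaches $X^{(\ell)}$ with one more factor of $\chi$. Therefore

$$
v_k^{(\ell)}=\big(\chi^{(\ell)}\big)^{\otimes k}\,v_k^{(\ell-1)}+S_k^{(\ell)}+O(1/n),
\tag{14}
$$

where $S_k^{(\ell)}$ is a universal polynomial in $v_2^{(\ell-1)},\dots,v_{k-1}^{(\ell-1)}$ and the Taylor coefficients of $\Lambda$ at $(0,K^{(\ell-1)})$.

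From here on, correlators denote their LO values, obtained by dropping the error term in Eq. (14). At any fixed depth this changes $v_k$ by $O(1/n)$. Varying the $2k$-point correlator with the lower ones fixed, Eqs. (3) and (14) give

$$
\Big(\frac{n_{\ell-2}}{n_{\ell-1}}\Big)^{k-1}\delta V_{2k}^{(\ell)}=\big(\chi^{(\ell)}\big)^{\otimes k}\,\delta V_{2k}^{(\ell-1)} .
\tag{15}
$$

On symmetric tensors, $\chi^{\otimes k}$ is the symmetrized product of $k$ susceptibilities. The case $k=1$, with $v_1\equiv K$, is the definition of $\chi$. This proves part 1.

For part 2, set $C_b=0$ and discard zero inputs, on which all preactivations vanish in both classes.

In the $K^\star=0$ class, $\sigma$ is smooth with $\sigma(0)=0$ and $\sigma_1\ne0$, where $\sigma_j\equiv\sigma^{(j)}(0)$. The tuning is $C_W=\sigma_1^{-2}$. Then $g(\phi)=\phi\phi^T+O(|\phi|^3)$, so Eq. (6) is the identity at $K=0$. Being smooth in $K$, it satisfies

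$$
\chi=\mathbb 1+O(|K|).
\tag{16}
$$

In the scale-invariant class, $\sigma(\phi)=a_\pm\phi$ for $\pm\phi\ge0$, and the tuning is $C_W=2/(a_+^2+a_-^2)$. For a pair of inputs write $K_{pq}=M\cos\theta$, with $M=\sqrt{K_{pp}K_{qq}}$ and $0\le\theta\le\pi$. The arc-cosine formula [16] states that

$$
\big\langle\max(\phi_p,0)\max(\phi_q,0)\big\rangle_K=\frac M{2\pi}\big[\sin\theta+(\pi-\theta)\cos\theta\big].
$$

With $\beta=(a_+-a_-)^2/[\pi(a_+^2+a_-^2)]$, it gives

$$
F_{pq}(K)=K_{pq}+\beta M(\sin\theta-\theta\cos\theta).
\tag{17}
$$

This function is continuously differentiable up to $\cos\theta=\pm1$, with

$$
(\chi H)_{pq}=(1-\beta\theta)H_{pq}+\frac{\beta M\sin\theta}{2}\Big(\frac{H_{pp}}{K_{pp}}+\frac{H_{qq}}{K_{qq}}\Big).
\tag{18}
$$

Since $\sin\theta-\theta\cos\theta>0$ for $0<\theta\le\pi$, a fixed point has $\beta\theta=0$ for every pair. In both classes, then,

$$
\chi\big|_{K^\star}=\mathbb 1,\qquad\text{that is,}\qquad \chi_{pq;rs}=\tfrac12(\delta_{pr}\delta_{qs}+\delta_{ps}\delta_{qr}).
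\tag{19}
$$

By Eq. (14), this one condition gives $\delta v_k^{(\ell)}=\delta v_k^{(\ell-1)}$ for all $k$. This proves part 2.

Part 3 concerns kernels that flow to the fixed point, and it depends on their rate of approach. No assumption is needed in the scale-invariant class. In the $K^\star=0$ class we assume

$$
K^{(\ell)}\to0,\qquad a\equiv-\frac{\sigma_3}{\sigma_1}-\frac34\Big(\frac{\sigma_2}{\sigma_1}\Big)^2\neq0 .
\tag{20}
$$

For example, tanh has $a=2$ and satisfies Eq. (20) for all inputs. In the Supplemental Material we check from the kernel map alone that, in both classes,

$$
\chi^{(\ell)}=\mathbb 1+O(1/\ell),\qquad\text{and each Taylor coefficient of }\Lambda\text{ is bounded by a power of }\ell.
\tag{21}
$$

For some $\gamma$ and all large $\ell$, it follows that $\|(\chi^{(\ell)})^{\pm1}\|\le1+\gamma/\ell\le[\ell/(\ell-1)]^\gamma$. Multiplying over layers, a perturbation introduced at any sufficiently deep layer $m$ obeys

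$$
(\ell/m)^{-k\gamma}\,\big|\delta v_k^{(m)}\big|\;\le\;\big|\delta v_k^{(\ell)}\big|\;\le\;(\ell/m)^{k\gamma}\,\big|\delta v_k^{(m)}\big|,\qquad \ell\ge m,
\tag{22}
$$

in the Euclidean tensor norm. Likewise, if $v_2,\dots,v_{k-1}$ are bounded by powers of $\ell$, so is $S_k$, and summing Eq. (14) over layers bounds $v_k$ by a power of $\ell$. By induction, every correlator grows at most polynomially.

For equal widths, the components at coincident inputs can be found explicitly. With $K^{(\ell)}=K^{(\ell)}(\vec x,\vec x)$, the Supplemental Material derives from Eq. (8) that

$$
\frac{V_{2k}^{(\ell)}(\vec x,\dots,\vec x)}{(K^{(\ell)})^k}\sim C_k\,\ell^{\,k-1},\qquad
C_k=\begin{cases}k^{k-2}s^{k-1}&\text{scale-invariant},\\[4pt]
\dfrac{4^k\,k!}{2k^2\binom{2k}{k}}&K^\star=0,\end{cases}
\tag{23}
$$

where $s>0$ is the variance of $C_W\sigma(z)^2$ for a standard Gaussian $z$. These exponents were found for $k\le4$ in Refs. [4, 5]. The kernel in Eq. (23) is constant in the first class and asymptotic to $1/(a\ell)$ in the second.

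Since $C_k>0$, the tensor $V_{2k}^{(\ell)}$ on any set of inputs is bounded in norm both above and below by powers of $\ell$. Together with Eq. (22), this proves part 3. The lower bound must refer to the norm, because individual components can vanish identically. An example is $V_4(\vec x_1,\vec x_1;\vec x_1,\vec x_2)$ for odd $\sigma$ and orthogonal inputs.

The condition $a\ne0$ is not stated in Ref. [6], but it cannot simply be omitted. The Supplemental Material gives an example with $a=0$ in which a perturbation outgrows every power. Exponential scaling is still excluded whenever $K^{(\ell)}\to0$. In that case $\chi^{(\ell)}\to\mathbb 1$ and the Taylor coefficients stay bounded, so Eq. (22) and the upper bound on $v_k$ hold with $e^{o(\ell)}$ in place of powers.

***Summary and outlook*** — All LO connected correlators of a multilayer perceptron obey the single recursion (8), and its proof also supplies their orders in $1/n$. The universal factor $\chi^{\otimes k}$ has a simple origin: each of the $k-1$ sources is carried back one layer by $\chi^T$, and the result is carried forward by $\chi$.

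The proof of Eq. (8) uses only that each layer averages conditionally independent variables, whose moments depend smoothly and with polynomial growth on the previous average. It would be interesting to apply it to other architectures with this property, and to the neural tangent kernel.

---

## Supplemental Material

### Approach to the fixed point

Here we verify Eq. (21). The decay rates of the kernel are known [4], and we rederive them for completeness.

*The $K^\star=0$ class.* Taylor expansion of $\sigma^2$ shows that each diagonal entry evolves by

$$
K\mapsto K-aK^2+O(K^3).
\tag{A.1}
$$

The entry is positive and tends to zero, so the increments of $1/K$ tend to $a$. Under Eq. (20), this forces $a>0$ and $K_{pp}^{(\ell)}\sim1/(a\ell)$. By Cauchy–Schwarz, $|K^{(\ell)}|=O(1/\ell)$, and Eq. (16) gives $\chi^{(\ell)}=\mathbb 1+O(1/\ell)$. The Taylor coefficients of $\Lambda$ stay bounded, since by the heat equation they are polynomials in Gaussian averages of fixed polynomially bounded functions.

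To see what can happen at $a=0$, take $\sigma_1=1$, $\sigma_2\ne0$, $\sigma_3=-\frac34\sigma_2^2$, and $\sigma_5$ sufficiently negative. The map is then $K\mapsto K-cK^3+O(K^4)$ with $c>0$, so $K^{(\ell)}\sim(2c\ell)^{-1/2}$ for small inputs. For two coincident inputs, each layer multiplies an off-diagonal perturbation of the kernel by

$$
\langle\sigma'^2\rangle_K=1+\tfrac14\sigma_2^2K+O(K^2).
$$

The logarithm of the product grows like $\sqrt\ell$, although Eq. (19) holds.

*The scale-invariant class.* If $\beta=0$, the kernel is constant and Eq. (21) is immediate. Let $\beta>0$. By Eq. (17), the diagonal is constant and each angle evolves by

$$
\cos\theta\mapsto\cos\theta+\beta(\sin\theta-\theta\cos\theta).
$$

Thus $\theta$ decreases to the only fixed point, $\theta=0$. Near it the map is $\theta\mapsto\theta-\beta\theta^2/3+O(\theta^3)$. Either $\theta$ is eventually zero, or the increments of $1/\theta$ tend to $\beta/3$ and $\theta\sim3/(\beta\ell)$. Eq. (18) now gives $\chi^{(\ell)}=\mathbb 1+O(1/\ell)$.

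Group together the inputs whose mutual angles are eventually zero. For large $\ell$ we have $K^{(\ell)}=BR^{(\ell)}B^T$, where $B$ is fixed and injective and $R^{(\ell)}$ is the correlation matrix of one representative from each group. All remaining angles have the same asymptotics. With $\epsilon=9/(2\beta^2\ell^2)$ and $e=(1,\dots,1)^T$,

$$
R^{(\ell)}=(1-\epsilon)\,ee^T+\epsilon I+o(\epsilon)\succeq\tfrac12\epsilon I
\tag{A.2}
$$

for large $\ell$. Hence $K=K^{(\ell)}$ satisfies $\|K^{-1}\|=O(\ell^2)$ on its range. On that range,

$$
\langle O(\phi)\rangle_{K+H}=\big\langle O(K^{1/2}\phi)\big\rangle_{I+K^{-1/2}HK^{-1/2}} .
$$

Since $K$ is bounded, a polynomial bound on $O$ gives one on $O(K^{1/2}\phi)$ that is uniform in $\ell$. Differentiating the Gaussian density at $I$ shows that the $j$th derivative in $H$ is $O(\ell^{2j})$. Applying this to products of entries of $g$ completes the proof of Eq. (21).

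### Power laws at coincident inputs

We now derive Eq. (23). Take one input and equal widths $n_\ell=n$, so that all quantities are scalars and $v_k=V_{2k}$. Write $P=\nabla\Lambda(J,Y)$, so that $Y=X^{(\ell-1)}(P)$.

*The scale-invariant class.* The single-input distribution is known exactly in this class (see Ref. [5]), but Eq. (8) gives the correlators directly. Homogeneity implies $\Lambda(J,G)=\lambda(JG)$, with $\lambda(t)=t+st^2/2+\cdots$. Putting $t=JY$, we have $P=J\lambda'(t)$ and $X^{(\ell)}(J)=Y\lambda'(t)$. The quantity

$$
u\equiv JX^{(\ell)}(J)=t\lambda'(t)=PX^{(\ell-1)}(P)
\tag{A.3}
$$

is therefore conserved between layers.

Define the series $\psi(u)=1+su+\cdots$ by $\psi(t\lambda'(t))=\lambda'(t)$. Then $X^{(\ell)}(J)=\psi(u)X^{(\ell-1)}(P)$, and induction from $X^{(1)}=K$ gives $u=JK\psi(u)^{\ell-1}$. Lagrange inversion yields

$$
v_k^{(\ell)}=(k-1)!\,[J^k]\,u=\frac{(k-1)!}{k}K^k\,[u^{k-1}]\,\psi(u)^{k(\ell-1)}\sim k^{k-2}K^k(s\ell)^{k-1},
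\tag{A.4}
$$

where $[J^k]$ extracts the coefficient of $J^k$.

*The $K^\star=0$ class.* We have $\langle g\rangle_G=G-aG^2+O(G^3)$ and $\langle g^2\rangle_G=3G^2+O(G^3)$, and all higher moments are $O(G^3)$. Thus

$$
\Lambda(J,G)=JG+(J^2-aJ)G^2+O(G^3).
\tag{A.5}
$$

Each $J$-coefficient is smooth up to $G=0$, so this expansion may be differentiated.

Let $x_k=v_k/(k-1)!$ be the coefficient of $J^{k-1}$ in $X$. We show by induction on $k$ that $\ell x_k^{(\ell)}$ has a limit $c_k$. We already know that $c_1=1/a$.

For $k\ge2$, the source in Eq. (14) is obtained by applying Eq. (8) to the truncated series $Z=\sum_{j<k}x_j^{(\ell-1)}J^{j-1}$. Its coefficients are $O(1/\ell)$ by the induction hypothesis, and hence so are those of $Y=Z(P)$. Eq. (A.5) gives, in turn,

$$
\begin{aligned}
P&=J+2(J^2-aJ)Y+O(\ell^{-2}),\\
Y&=Z+2(J^2-aJ)\,Z\,\partial_JZ+O(\ell^{-3}),\\
(\partial_J\Lambda)(J,Y)&=Z+\partial_J\big[(J^2-aJ)Z^2\big]+O(\ell^{-3}).
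\end{aligned}
$$

Also $\chi^{(\ell)}=1-(2+o(1))/\ell$. Eq. (14) therefore becomes

$$
x_k^{(\ell)}=\Big(1-\frac{2k+o(1)}{\ell}\Big)x_k^{(\ell-1)}+\frac{r_k+o(1)}{\ell^2},
\qquad
r_k=[J^{k-1}]\,\partial_J\Big[(J^2-aJ)\Big(\sum_{j<k}c_jJ^{j-1}\Big)^2\Big].
\tag{A.6}
$$

Put $c_k=r_k/(2k-1)$ and $e_\ell=\ell x_k^{(\ell)}-c_k$. Then

$$
e_\ell=\Big(1-\frac{2k-1+o(1)}{\ell}\Big)e_{\ell-1}+o(1/\ell).
$$

Since $2k-1>1$, we get $\ell|e_\ell|\le(\ell-1)|e_{\ell-1}|+o(1)$ for large $\ell$. Summing gives $e_\ell\to0$, as required.

It remains to find the limits. Let $c(J)=\sum_kc_kJ^{k-1}$. Including $c_k$ in the expression for $r_k$ adds $-2ak\,c_1c_k=-2kc_k$. The relations $(2k-1)c_k=r_k$, which determine $c$ uniquely, are thus equivalent to

$$
c=\partial_J\big[(aJ-J^2)\,c^2\big],\qquad c(0)=1/a .
\tag{A.7}
$$

The series

$$
w(J)=\arcsin^2\sqrt{J/a}=\sum_{k\ge1}\frac{(4J/a)^k}{2k^2\binom{2k}k}
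$$

satisfies $w=(aJ-J^2)w'^2$ and $w'(0)=1/a$, so $c=w'$. Hence $\ell v_k^{(\ell)}\to k!\,[J^k]\,w$. Dividing by $(K^{(\ell)})^k\sim(a\ell)^{-k}$ gives Eq. (23). The first constants are $C_2=2/3$, $C_3=16/15$ and $C_4=96/35$.

### Comparison with diagrammatic calculations

As a check, we expand Eq. (8) through $J^3$ for one input and equal widths. Let $F_r(G)$ be the $r$th cumulant of $g$ under $\langle\cdot\rangle_G$, so that $\Lambda=\sum_rF_rJ^r/r!$ and $\chi=F_1'$. Evaluate all right-hand sides at layer $\ell-1$, and put $y=\chi v_2$ and $z=F_2'+2F_1''y$. Then

$$
\begin{aligned}
v_2^{(\ell)}&=\chi^2v_2+F_2,\\
v_3^{(\ell)}&=\chi^3v_3+F_3+3F_2'y+3F_1''y^2,\\
v_4^{(\ell)}&=\chi^4v_4+F_4+4F_3'y+6F_2''y^2+4F_1'''y^3+3z^2v_2+6\chi^2z\,v_3 .
\end{aligned}
\tag{A.8}
$$

After the heat equation converts $G$-derivatives into $\phi$-derivatives, these are the four-, six- and eight-point recursions of Ref. [6]. Substituting for $z$ in the last line gives ten terms, one for each row of the table of eight-point diagrams there.
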